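# From Sequential to Reversed: With Momentum, Small-Batch Muon Can Learn the Strongest Feature Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a deep linear network learns strong features before weak ones, while full-batch Muon learns them at a common speed. Jacobs and Burkholz (2026) argue that small batches bring the ordering back: under additive noise, the expected Muon update is proportional to the gradient. Does this extend to actual mini-batches and to Muon with momentum? We show that it does not, and that the ordering can be reversed. Consider a mode that is $K$ times stronger than all others. For every full-rank momentum buffer, its speed lies between $2K\log K/(K^2-1)$ and $1$. The full batch attains the upper end. On high-dimensional Gaussian data, every fixed batch size with any positive momentum attains the lower end, while the weak modes keep speed $1$. A similar inverse bound holds for arbitrary spectra. At every depth, the expected flow fits all weak modes while the strong mode is still the network's smallest. It then needs time of order $\sqrt{d(1-\beta)/B}$ to fit the strong mode, where $d$ is the dimension, $B$ the batch size and $\beta$ the momentum.

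## 1 Introduction

From a small initialization, gradient flow on a deep linear network picks up the singular modes of the target in decreasing order of strength (Saxe et al., 2014). This is a standard model of simplicity bias. Muon (Jordan et al., 2024) replaces each update by its matrix sign, and with full batches it moves all modes at the same speed.

Jacobs and Burkholz (2026) propose that mini-batch noise restores the ordering. They model the noise as additive and diagonal, omit momentum, and find that each mode moves at a speed proportional to its residual. They also report an experiment in which sequential learning survives momentum. This raises the question of how far the theory extends: does small-batch Muon with momentum favor strong features?

We answer this negatively in the same class of models, with whitened inputs, a realizable target, aligned and balanced initialization, and the exact matrix sign. In this setting, sampling noise is multiplicative. It inserts a random matrix $S$ into the gradient, and any positive momentum makes $S$ invertible. Such noise barely slows the typical modes, but it can nearly stop a strong one. The governing function is
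$$\phi(K)=\frac{2K\log K}{K^2-1}=\frac{\log K}{\sinh(\log K)},\qquad \phi(1)=1,$$
which decreases to zero on $[1,\infty)$.

| Dynamics | Strong speed / average weak speed | $K=100$ |
|---|---|---|
| Gradient flow, or Muon with large additive noise | $K$ | $100$ |
| Full-batch Muon | $1$ | $1$ |
| Muon with any full-rank buffer (this work) | in $[\phi(K),1]$ | $0.092$ to $1$ |
| Small-batch Muon with momentum (this work) | $\phi(K)$ | $0.092$ |

*Table 1: Speeds for the residual $\operatorname{diag}(K,1,\dots,1)$ as $d\to\infty$, when all layers are multiples of the identity.*

Informally, the weight of a sample in the buffer falls geometrically with its age, so the sign orthogonalizes the samples from newest to oldest. The strong output direction is used up by about $d/K^2$ samples. Their inputs span a subspace whose overlap with the strong input direction is only about $1/K$.

**Contributions.**

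- **A limit on smoothing.** For every full-rank buffer, the average speed is at least one minus half the variance of the log-spectrum (Theorem 4.1).
- **A sharp response law.** A single strong mode has speed at least $\phi(K)$, and small batches with momentum attain this bound (Theorem 4.2). They are therefore asymptotically the worst full-rank noise for that mode.
- **Arbitrary spectra.** Up to a logarithm and a batch-size term, speed is at most inversely proportional to strength, with no alignment assumption (Theorem 4.3). For a softened sign, we find where the proportional law gives way to the inverse law (Corollary 4.5).
- **Reversed learning.** We follow the whole expected flow at every depth and determine both learning times (Theorem 5.1). The stochastic iterates follow the flow through the first phase (Corollary 5.2).

## 2 Related Work

**Order of feature learning.** Equal-rate growth under full-batch spectral descent is analyzed by Dragutinović et al. (2026), Kang et al. (2026) and Rhee et al. (2026). There, weak modes finish first because they have less far to go, but a strong mode neither falls behind nor stalls. Under small batches with momentum, we show that it does both.

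**Muon under gradient noise.** Xie (2026) and Chen et al. (2026) prove a gradient-proportional mean update for isotropic additive Gaussian noise. Xie's result includes momentum. Chen et al. also show that small batches favor frequent tasks in associative memory.

Closest to our regime, Paquette et al. (2026) derive high-dimensional dynamics for one-layer matrix least squares with scalar outputs. They find that momentum makes the buffer full rank and keeps the drift from vanishing at small batch. That observation is theirs. For isotropic data, their drift coefficient is common to all modes. Our model has vector outputs, and its response decreases with the singular value of the residual.

**Perturbation of the polar factor.** Li (1997) showed that the polar factor is stable under multiplicative perturbations, regardless of conditioning. Theorem 4.1 is a logarithmic version of this principle. We also use the integral representation of the polar factor (Higham, 2008), an estimate in the style of randomized range finding (Halko et al., 2011), and stochastic averaging (Kushner and Yin, 2003). To our knowledge, the sharp bound $\phi$, its attainment and the reversal are new.

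## 3 Preliminaries

**Matrix factorization.** Inputs are $x\sim N(0,I_d)$ with $d\ge4$, and labels are $\Lambda x$. The network is $W=W_L\cdots W_1$ with $d\times d$ layers, and the loss is $\frac12\mathbb E|Wx-\Lambda x|^2$. Put
$$A_l=(W_L\cdots W_{l+1})^\top(\Lambda-W),\qquad V_l=W_{l-1}\cdots W_1 .$$
On a batch $X\in\mathbb R^{d\times B}$, the negative gradient for layer $l$ is $A_lXX^\top V_l^\top/B$. We write $e=e_1$ and $D_a=\operatorname{diag}(a,1,\dots,1)$.

**Muon.** The matrix $\operatorname{Sign}(M)$ is obtained by replacing each nonzero singular value of $M$ by one. For $\beta\in(0,1)$, fresh batches $X_k$ and $M_{l,-1}=0$, the iteration is
$$M_{l,k}=\beta M_{l,k-1}+A_{l,k}X_kX_k^\top V_{l,k}^\top,\qquad W_{l,k+1}=W_{l,k}+\eta\operatorname{Sign}(M_{l,k}).\tag{1}$$

**Batch noise.** At fixed weights, the stationary buffer is $A_lSV_l^\top$, where
$$S=\sum_{j\ge1}\omega_jx_jx_j^\top,\qquad \omega_j=\beta^{\lfloor (j-1)/B\rfloor},\qquad N:=\sum_j\omega_j=\frac B{1-\beta}.$$
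Almost surely $S\succ0$. We call $N$ the effective batch size. The *small-batch limit* means $d\to\infty$ with $N\log^2d/d\to0$. It includes every fixed pair $(B,\beta)$. The *expected flow* is
$$\dot W_l=\mathbb E\operatorname{Sign}(A_lSV_l^\top).\tag{2}$$

**Lemma 3.1 (Averaging).** *Fix $d,B,\beta$. Let a solution of (2) on $[0,T]$ have all $A_l$ and $V_l$ invertible, and start (1) at the same point. Then $\max_l\max_{k\le T/\eta}\|W_{l,k}-W_l(k\eta)\|_F\to0$ in probability as $\eta\to0$.*

Proof. See Appendix C. □

**Definition 3.2 (Speed).** For positive diagonal $A$ and $V$, the speed of mode $i$ is $\operatorname{Sign}(ASV)_{ii}$. We write $v_S(a,b)=\operatorname{Sign}(D_aSD_b)_{11}$.

Speeds are at most $1$. The full batch corresponds to $S=I$, where all of them equal $1$.

## 4 Spectral Dynamics with Momentum

We first bound what any full-rank buffer can do. We then compute what small batches do, and extend the conclusion to general spectra and to a softened sign.

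**Typical modes.** Multiplicative noise cannot slow most modes when their strengths are similar.

**Theorem 4.1 (Limit on smoothing).** *Let $S\succ0$ be arbitrary and let $A,V$ be invertible. Let $\varsigma^2$ be the variance of the logarithms of the $d$ singular values of $AV^{-1}$. Then*
$$\|\operatorname{Sign}(ASV^\top)-\operatorname{Sign}(AV^{-1})\|_F^2\le d\varsigma^2 .$$
*For positive diagonal $A$ and $V$, the average speed is therefore at least $1-\varsigma^2/2$.*

Proof. See Appendix A. □

For $A=D_K$ and $V=I$ we have $\varsigma^2\le\log^2K/d$. The weak modes thus have average speed $1-O(1/d)$, whereas a proportional update would give them speed at most $1/K$. The bound holds for each realization of $S$, so it also covers finite data sets and heavy-tailed inputs.

**A strong mode.** The exceptional mode can be slowed, and we determine by exactly how much.

**Theorem 4.2 (Sharp response law).**

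*(a) For every $S\succ0$ and all $a,b>0$,*
$$\phi(a/b)\le v_S(a,b)\le1 .$$

*(b) For the momentum matrix $S$, in the small-batch limit,*
$$\mathbb E\sup_{a\ge1\ge b>0}|v_S(a,b)-\phi(a/b)|\to0 .$$

*Proof sketch.* A Schur complement gives $v_S(a,1)=\int h(F)\,dG$. Here $h$ is convex with $\int_0^1h=\phi(a)$, and $F,G$ are two smoothings of the spectral distribution of $S$ at $e$. On the logarithmic scale, $G$ is a symmetric convolution of $F$, which can only raise the integral above $\int h(F)\,dF$. Momentum spreads the spectrum over many scales, so that $F-G\to0$. The full proof is in Appendices A and B. □

The limit depends on neither $B$ nor $\beta$. In particular, arbitrarily small positive momentum suffices.

**Arbitrary spectra.** The inverse response needs neither a two-level spectrum nor alignment.

**Theorem 4.3 (Inverse response).** *Let $A,V$ be invertible, and let $\kappa$ be the condition number of $V$. Let $p$ be a unit left singular vector of $A$ with singular value $r$, and put $\bar r=\|A\|_F/\sqrt d$. For all $B$, all $\beta\in(0,1)$ and every unit vector $q$,*
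$$\big|p^\top\mathbb E\operatorname{Sign}(ASV^\top)\,q\big|\le C\kappa\log d\,\Big(\frac{\bar r}{r}+\sqrt{\frac Nd}\Big),$$
*where $C$ is an absolute constant.*

Proof. See Appendix B. □

The additive model predicts a speed proportional to $r/\bar r$, and the bound contains its reciprocal. For $A=D_K$, $K=d^{1/4}$, $V=I$ and fixed $N$, Theorem 4.2(a) shows that the bound is tight up to a constant, including the logarithm.

**Example 4.4 (Power law).** Let all layers be positive multiples of the identity, and let the residual be $\operatorname{diag}(1,1/2,\dots,1/d)$. Then $\varsigma^2\to1$, so the average speed is at least $1/2-o(1)$. Mode $i$ has $\bar r/r=O(i/\sqrt d)$. In the small-batch limit, the strongest $o(\sqrt d/\log d)$ modes therefore have expected speed $o(1)$ in every layer.

**Partial orthogonalization.** Implementations do not normalize very small singular values. To model this, let $\operatorname{Sign}_\tau$ replace each singular value $\sigma$ by $\frac2\pi\arctan(\sigma/\tau)$. The threshold below resolves a fraction $\gamma$ of the buffer's directions.

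**Corollary 4.5 (From proportional to inverse).** *Fix $K>1$ and $\gamma\in(0,1)$, and let $\tau=\omega_{\lceil\gamma d\rceil}$. In the small-batch limit,*
$$\mathbb E\operatorname{Sign}_\tau(D_KS)_{11}\to\frac{K\log(1+(K^2-1)\gamma)}{K^2-1},\qquad \mathbb E\operatorname{Sign}_\tau(D_KS)_{ii}\to\gamma\quad(i\ge2).$$

Proof. See Appendix B. □

When $\gamma K^2\ll1$, the ratio of the two speeds is close to $K$, as in the additive model. For every fixed $\gamma>0$, however, the ratio tends to zero as $K\to\infty$.

## 5 Order of Learning

We now follow the trajectory for $\Lambda=D_K$ from $W_l(0)=\alpha I$, with $\alpha\in(0,1)$. The flow (2) preserves the form $W_l=\operatorname{diag}(u_l,w_l,\dots,w_l)$. We consider its absolutely continuous solution of this form, which is unique until the target is fitted. Write $\theta_s=\prod_lu_l$ and $\theta_w=\prod_lw_l$. Let $T_s$ and $T_w$ be the first times at which $\theta_s=K$ and $\theta_w=1$.

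With the full batch, $\theta_s=\theta_w=(\alpha+t)^L$ until $T_w=1-\alpha$, and $T_s=K^{1/L}-\alpha$.

**Theorem 5.1 (Reversed learning).** *Fix $L\ge1$ and $K>1$. Let $d\ge d_0(K,L)$ and $N\le d$. The following hold uniformly in $\alpha$, with constants depending only on $K$ and $L$.*

*(a) The weak modes keep their full-batch pace. We have $T_w=1-\alpha+O(\log^2d/d)$, and*
$$\theta_w(t)=\big(1-O(\log^2d/d)\big)(\alpha+t)^L\qquad(t\le T_w).$$

*(b) The strong mode falls behind. In the small-batch limit,*
$$\theta_s(t)\le\big(\alpha+(\phi(K)+o(1))\,t\big)(\alpha+t)^{L-1}\qquad(t\le T_w).$$
*In particular, $\theta_s(T_w)\le\alpha+\phi(K)+o(1)$.*

*(c) A plateau follows. On $[T_w,T_s]$ we have $\theta_w=1$ and $0\le\dot\theta_s\le C\sqrt{N/d}$. Moreover,*
$$c\sqrt{d/N}\le T_s-T_w\le C\sqrt{d/N}.$$

*Proof sketch.* The weak speed stays near $1$ even when the ratio of the residuals diverges. That ratio never drops below $K$, so Theorem 4.2 limits the speed of the last layer. After $T_w$ the buffer has rank one, and its overlap with the strong input direction is of order $\sqrt{N/d}$. The full proof is in Appendix C. □

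For large $K$ and small $\alpha$, the network therefore waits near $\operatorname{diag}(0,1,\dots,1)$. This predictor contains every feature except the dominant one. The length of the plateau scales as $B^{-1/2}$, so smaller batches strengthen the reversal. Depth does not remove it.

**Corollary 5.2 (Stochastic iterates).** *Fix $L$, $K>1$, $B$, $\beta\in(0,1)$, $\alpha\in(0,1)$ and $\varepsilon>0$. For all large $d$ and then all small $\eta$, the following holds with probability at least $1-\varepsilon$. Some iterate of (1) has end-to-end matrix within Frobenius distance $\varepsilon$ of $\operatorname{diag}(\theta,1,\dots,1)$, where $0\le\theta\le\alpha+\phi(K)+\varepsilon$.*

Proof. Use Theorem 5.1(b), and apply Lemma 3.1 with $T<T_w$ close to $T_w$. □

## 6 Discussion and Conclusion

Additive noise and sampling noise can push Muon in opposite directions. The smoothing mechanism of Jacobs and Burkholz therefore does not extend to mini-batch Muon with momentum in general, even for whitened Gaussian data. With a full-rank buffer and the exact sign, an isolated strong mode can at best keep pace with the weak modes in high dimension. Small batches make it as slow as any such buffer can.

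These results contradict neither their momentum-free theorems nor their experiment, which uses a rank-five target in dimension ten. Our example has a full-rank target and noiseless labels. The plateau is proved for the expected flow only, and the step size in Corollary 5.2 is not quantified. The threshold in Corollary 4.5 is exponentially small in $d/N$, so we do not cover a fixed number of Newton–Schulz steps. Whether the reversal appears in nonlinear networks remains open.

## A Proofs for Arbitrary Buffers

In Appendices A and B, $t>0$ is a spectral parameter. In this appendix, $S\succ0$ is deterministic.

**Lemma A.1.** *Let $M(s)$ be a smooth path of invertible matrices, with $Z=M'M^{-1}$ and $O=\operatorname{Sign}(M)$. In the left singular basis of $M$,*
$$(O'O^\top)_{ij}=\frac{\sigma_jZ_{ij}-\sigma_iZ_{ji}}{\sigma_i+\sigma_j}.$$
*Hence $\|O'\|_F\le\sqrt2\|Z\|_F$. If $Z$ is symmetric, then $\|O'\|_F^2\le\sum_{i\ne j}Z_{ij}^2$.*

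*Proof.* Write $M=PO$ with $P\succ0$, and let $\Omega=O'O^\top$, which is skew-symmetric. Differentiation gives $ZP=P'+P\Omega$. Subtracting the transpose gives $ZP-PZ^\top=P\Omega+\Omega P$. Now diagonalize $P$. □

Applying the lemma to $M$ and $M^\top$ shows that $\operatorname{Sign}(ASV^\top)$ is locally Lipschitz in invertible $(A,V)$, uniformly in $S$. It also shows that $v_S(a,b)$ is $1$-Lipschitz in $\log b$.

**Proof of Theorem 4.1.** Write $AV^{-1}=cO\exp(Z)$ with $c>0$, $O$ orthogonal, and $Z$ symmetric and traceless. Then $\|Z\|_F^2=d\varsigma^2$ and
$$\operatorname{Sign}(ASV^\top)=O\operatorname{Sign}\big(\exp(Z)VSV^\top\big).$$
Integrate Lemma A.1 along $\exp(sZ)VSV^\top$, whose sign at $s=0$ is $I$. For the last claim, use $\|U-I\|_F^2=2\sum_i(1-U_{ii})$ for orthogonal $U$. □

Let $\mu$ be the spectral measure of $S$ at $e$, and define
$$F(t)=\int\frac{t^2\,d\mu(s)}{t^2+s^2},\qquad H(t)=\int\frac{ts\,d\mu(s)}{t^2+s^2},\qquad G(t)=\frac2\pi\int\arctan\frac ts\,d\mu(s).$$
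Both $F$ and $G$ increase continuously from $0$ to $1$, and $dG=\frac2\pi H\,dt/t$. Moreover,
$$|F-G|\le H.\tag{3}$$
Indeed, put $t/s=\tan\vartheta$. For $\vartheta\le\pi/4$, both $\sin^2\vartheta$ and $2\vartheta/\pi$ lie in $[0,\sin\vartheta\cos\vartheta]$. The other case follows from $\vartheta\mapsto\pi/2-\vartheta$.

Set $\bar F=1-F$, $m=F^2+H^2$, $\bar m=\bar F^2+H^2$ and $\nu=F\bar F-H^2$. Cauchy–Schwarz gives $\nu\ge0$. For a matrix $M$, let
$$\mathcal G_M=\begin{pmatrix}I&-M/t\\M^\top/t&I\end{pmatrix}^{-1}=\begin{pmatrix}t^2(t^2+MM^\top)^{-1}&tM(t^2+M^\top M)^{-1}\\-tM^\top(t^2+MM^\top)^{-1}&t^2(t^2+M^\top M)^{-1}\end{pmatrix}.$$
Let $g_M$ be its $2\times2$ compression to the vectors $(e,0)$ and $(0,e)$.

**Lemma A.2.** *For $M=D_aSD_b$,*
$$g_M=\frac1Q\begin{pmatrix}m+b^2\nu&abH\\-abH&m+a^2\nu\end{pmatrix},\qquad v_S(a,b)=\int_0^\infty\frac{ab}{Q}\,dG,$$
*where*
$$Q=m+(a^2+b^2)\nu+a^2b^2\bar m=(F+a^2\bar F)(F+b^2\bar F)+(1-a^2)(1-b^2)H^2 .$$

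*Proof.* With $\mathcal D=D_a\oplus D_b$, we have $\mathcal G_M^{-1}=\mathcal D(\mathcal G_S^{-1}+\mathcal D^{-2}-I)\mathcal D$. The matrix $\mathcal D^{-2}-I$ is supported on the two chosen coordinates. Taking Schur complements gives
$$g_M^{-1}=I+\Delta(g_S^{-1}-I)\Delta,\qquad\Delta=\operatorname{diag}(a,b).$$
Since $F-m=\nu$,
$$g_S=\begin{pmatrix}F&H\\-H&F\end{pmatrix},\qquad g_M^{-1}=\frac1m\begin{pmatrix}m+a^2\nu&-abH\\abH&m+b^2\nu\end{pmatrix}.$$
Invert this using $\nu^2+H^2=m\bar m$. Finally, $\frac2\pi\int_0^\infty\frac{\sigma\,dt}{t^2+\sigma^2}=1$ for $\sigma>0$, so $v_S(a,b)=\frac2\pi\int_0^\infty(g_M)_{12}\,dt/t$. □

**Proof of Theorem 4.2(a).** The upper bound holds because the sign is orthogonal. Since $D_aSD_b=D_{a/b}(D_bSD_b)$, we may assume $b=1$. Lemma A.2 gives
$$v_S(a,1)=\int h(F)\,dG,\qquad h(u)=\frac a{u+a^2(1-u)}.\tag{4}$$
The function $h$ is convex on $[0,1]$, and $\int_0^1h=\phi(a)$.

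Take independent variables $s\sim\mu$, $Z_1$ and $Z_2$, where $Z_1$ has density $1/(\pi\cosh z)$ and $Z_2$ has density $1/(2\cosh^2z)$. Then $G(\exp y)$ is the distribution function of $\log s+Z_1$. Likewise, $\tilde F(y)=F(\exp y)$ is that of $Y=\log s+Z_2$.

At frequency $2x/\pi$, the characteristic functions of $Z_1$ and $Z_2$ are $1/\cosh x$ and $x/\sinh x$. Their ratio is
$$\frac{\tanh x}x=\sum_{k\ge0}\frac2{x^2+\pi^2(k+\frac12)^2},$$
a mixture of characteristic functions of centered Laplace laws. Hence $Z_1$ has the law of $Z_2+Z$ for an independent symmetric $Z$. Therefore
$$v_S(a,1)=\mathbb E\psi(Z),\qquad\psi(z)=\mathbb Eh(\tilde F(Y+z)).$$
With $f=\tilde F'$ and $z\ge0$, convexity gives
$$\psi'(z)-\psi'(-z)=\int\big[h'(\tilde F(y+z))-h'(\tilde F(y))\big]f(y+z)f(y)\,dy\ge0 .$$
Thus $\psi(z)+\psi(-z)\ge2\psi(0)$. Since $\tilde F(Y)$ is uniform, $\psi(0)=\phi(a)$. The symmetry of $Z$ completes the proof. □

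For an invertible $M$, let $\mathsf L_t$ project onto the left singular vectors with $\sigma\le t$. Let $\mathsf R_t$ project onto the right singular vectors with $\sigma>t$. Take unit vectors $p,q$ and thresholds $t_0\ge\dots\ge t_J$. Splitting the singular values at these thresholds and applying Cauchy–Schwarz to each part gives
$$|p^\top\operatorname{Sign}(M)q|\le|\mathsf R_{t_0}q|+\sum_{j<J}|\mathsf L_{t_j}p|\,|\mathsf R_{t_{j+1}}q|+|\mathsf L_{t_J}p|.\tag{5}$$

**Lemma A.3.** *For each $\varepsilon>0$ there is $\delta>0$, independent of $d$ and $S$, such that $\sup_tH\le\delta$ implies $|v_S(a,b)-\phi(a/b)|\le\varepsilon$ for all $a\ge1\ge b>0$.*

*Proof.* Fix $\Gamma>1$, and let $\delta$ be small in terms of $\Gamma$. If $a\le\Gamma$ and $b\ge1/\Gamma$, then Lemma A.2 and (3) give
$$v_S(a,b)=\int_0^1\frac{ab\,du}{(u+a^2(1-u))(u+b^2(1-u))}+O_\Gamma(\delta).$$
With $y=u/(1-u)$, the integral becomes $\int_0^\infty\frac{ab\,dy}{(y+a^2)(y+b^2)}=\phi(a/b)$.

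Otherwise $a/b>\Gamma$, so $\phi(a/b)\le\phi(\Gamma)$. Choose $t$ with $F/\bar F=\Gamma$ if $a>\Gamma$, and with $F/\bar F=1/\Gamma$ if not. For small $\delta$, we have $m/\nu\le2F/\bar F$ and $\bar m/\nu\le2\bar F/F$ at this $t$. Since $Q\ge a^2\nu$, in both cases
$$(g_M)_{11}\le\frac m{a^2\nu}+\frac{b^2}{a^2}\le\frac3\Gamma,\qquad1-(g_M)_{22}\le\frac{b^2}{a^2}+\frac{b^2\bar m}\nu\le\frac3\Gamma .$$
Also $|\mathsf L_te|^2\le2(g_M)_{11}$ and $|\mathsf R_te|^2\le2(1-(g_M)_{22})$. So (5) with $J=0$ gives $0<v_S(a,b)\le2\sqrt{6/\Gamma}$. Take $\Gamma$ large and then $\delta$ small. □

## B Proofs for Small Batches

Now $S$ is the momentum matrix, with eigenvalues $s_1\ge\dots\ge s_d$. By rotation invariance, we may take its eigenbasis to be Haar distributed and independent of the eigenvalues. The coordinate vector $z$ of $e$ in this basis is uniform on the sphere. Put
$$n=B\lceil12\log d/(1-\beta)\rceil\le13N\log d,$$
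so that $\omega_{k+n}\le d^{-12}\omega_k$.

**Lemma B.1.** *If $N\le d$, the event $\mathcal E=\{d^{-5}\omega_k\le s_k\le d^4\omega_k\text{ for all }k\le d\}$ has probability at least $1-2/d$. On $\mathcal E$, we have $s_{k+n}\le d^{-3}s_k$ whenever $k+n\le d$.*

*Proof.* The first $k-1$ terms of $S$ have rank at most $k-1$, so $s_k\le\sum_{j\ge k}\omega_j|x_j|^2$. This sum has mean at most $dN\omega_k\le d^2\omega_k$. By Markov's inequality and a union bound, the upper bounds fail with probability at most $1/d$.

With $X=(x_1,\dots,x_d)$, keeping only the first $k$ terms gives $s_k\ge\omega_k\sigma_{\min}(X)^2$. The distance from a column of $X$ to the span of the others is distributed as $|N(0,1)|$. All $d$ distances exceed $d^{-2}$ with probability at least $1-1/d$. In that case $\sigma_{\min}(X)\ge d^{-5/2}$. □

**Proof of Theorem 4.2(b).** On $\mathcal E$, summing geometric series within each residue class modulo $n$ gives
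$$H(t)\le\max_kz_k^2\sum_k\min(t/s_k,s_k/t)\le3n\max_kz_k^2 .$$
With probability tending to one, $\max_kz_k^2\le C\log d/d$, and so $\sup_tH\le CN\log^2d/d$. Apply Lemma A.3. The supremum in the theorem is at most $1$, so its expectation also tends to zero. □

**Proof of Theorem 4.3.** Rescale so that $r=1$ and $\sigma_{\min}(V)=1$. Put $\rho=\|A\|_F^2\ge1$. We may assume $\rho,N,n\le d$, since otherwise the bound is trivial. Condition on eigenvalues in $\mathcal E$.

Let $\Pi_k$ project onto the top $k$ eigenvectors of $S$, with $\Pi_k=I$ for $k\ge d$. Put $M=ASV^\top$ and $t(k)=s_k/\sqrt d$. For every vector $y$,
$$|\mathsf L_tp|\le|p-My|+t|y|,\qquad|\mathsf R_tq|\le|q-y|+|My|/t .$$

In the first inequality, take $y=\frac dkV^{-\top}S^{-1}\Pi_kp'$, where $p'=A^{-1}p$ is a unit vector. The vector $\Pi_kp'$ has mean $\frac kdp'$. Its covariance has eigenvalues $\frac{2k(d-k)}{d^2(d+2)}$ and $\frac{k(d-k)}{d(d-1)(d+2)}$, both at most $2k/d^2$. Hence $\mathbb E|p-My|^2\le2\rho/k$. Also $|y|\le d|\Pi_kp'|/(ks_k)$, so $t(k)^2\mathbb E|y|^2\le1/k$. Therefore
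$$\big(\mathbb E|\mathsf L_{t(k)}p|^2\big)^{1/2}\le3\sqrt{\rho/k}.$$

In the second inequality, take $y=V^{-\top}(I-\Pi_{k+n})V^\top q$. Then $\mathbb E|q-y|^2\le\kappa^2(k+n)/d$ and $|My|/t(k)\le\kappa d^{-2}$. For $k\ge n$, this gives
$$\big(\mathbb E|\mathsf R_{t(k)}q|^2\big)^{1/2}\le2\kappa\sqrt{k/d}.$$

Apply (5) with $t_j=t(2^jn)$, where $d/2<2^Jn\le d$. By Cauchy–Schwarz, its right side has expectation at most
$$2\kappa\sqrt{n/d}+9\kappa(J+1)\sqrt{\rho/d}.$$
The complement of $\mathcal E$ adds at most $2/d$. Since $J\le\log_2d$ and $\sqrt{\rho/d}=\bar r/r$, the claim follows. □

**Proof of Corollary 4.5.** We have $\operatorname{Sign}_\tau(M)=\frac2\pi\int_\tau^\infty M(t^2+M^\top M)^{-1}dt$. On $\mathcal E$, the ratio $s_k/\tau$ is at least $d^7$ for $k\le\lceil\gamma d\rceil-n$ and at most $d^{-8}$ for $k\ge\lceil\gamma d\rceil+n$. Since $n=o(d)$, both $\frac1d\operatorname{tr}\operatorname{Sign}_\tau(S)$ and $1-G(\tau)=\operatorname{Sign}_\tau(S)_{11}$ tend to $\gamma$ in probability.

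Let $h$ be as in (4) with $a=K$. Lemma A.2, (3) and $\sup_tH\to0$ give
$$\operatorname{Sign}_\tau(D_KS)_{11}=\int_\tau^\infty h(F)\,dG\to\int_{1-\gamma}^1h(u)\,du$$
in probability. This is the first limit.

For the second, put $M=D_KS$, $R=(S^2+t^2)^{-1}$ and $c=1-K^{-2}$. By Sherman–Morrison,
$$D_KM(t^2+M^\top M)^{-1}=(S^2+t^2D_K^{-2})^{-1}S=RS+\frac{ct^2}{1-cF}\,Ree^\top RS .$$
The trace of the last term lies in $[0,K^2H/t]$. After integration, $\operatorname{tr}(D_K\operatorname{Sign}_\tau(M))$ differs from $\operatorname{tr}\operatorname{Sign}_\tau(S)$ by at most $K^2$. So the weak diagonal entries have average tending to $\gamma$ in probability. They are exchangeable, and all entries are bounded by $1$, which gives both limits in expectation. □

The next lemma controls the weak modes even when $a$ or $b$ degenerates.

**Lemma B.2.** *If $N\le d$, then $\mathbb E\operatorname{Sign}(D_aSD_b)_{ii}\ge1-C\log^2d/d$ for all $a,b>0$ and $i\ge2$.*

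*Proof.* We first show that for invertible $M$ and $a\ge1$,
$$\|\operatorname{Sign}(D_aM)-\operatorname{Sign}(M)\|_F\le\sqrt2+\log k_M,\qquad k_M=\|M\|/|M^\top e|.\tag{6}$$
Along the path $D_{\exp s}M$, Lemma A.1 applies with $Z=ee^\top$. Let $y$ be the overlap of $e$ with the top left singular vector. Then $\|O'\|_F^2\le1-y^4$. Projecting the top singular vector equation onto $e^\perp$ gives $\sigma_1\sqrt{1-y^2}\le\|M\|$, while $\sigma_1\ge\exp(s)|M^\top e|$. Thus $\|O'\|_F\le\min(1,\sqrt2k_M\exp(-s))$, which integrates to (6).

Now let $M=TD_c$ with $T\in\{S,S^{-1}\}$ and $c>0$. Then
$$k_M\le\frac{\|T\|}{\min(T_{11},|Te-T_{11}e|)}.$$
The two quantities in the minimum are the mean and the standard deviation of the spectral measure of $T$ at $e$. Each is at least $\|T\|z_1^2z_d^2(1-s_d/s_1)$. Since $|S_{12}|\le s_1-s_d$,
$$k_M\le k_*:=\frac{\operatorname{tr}S}{z_1^2z_d^2|S_{12}|}.$$
The identity $\operatorname{Sign}(M)=\operatorname{Sign}(M^{-\top})$ reduces $a<1$ to $a>1$, with $S^{-1}$ in place of $S$. We use (6) to remove $D_a$ and then, after transposing, $D_b$. This gives
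$$\|\operatorname{Sign}(D_aSD_b)-I\|_F\le2\sqrt2+2\log k_* .$$

We have $\mathbb E\operatorname{tr}S\le d^2$ and $\mathbb P(|z_k|\le x)\le C\sqrt d\,x$. Given the first coordinates $g_j$ of the samples, $S_{12}$ is a centered Gaussian with variance at least $g_1^2$. Together these give $\mathbb E\log^2k_*\le C\log^2d$. Conclude using $\|U-I\|_F^2=2\sum_i(1-U_{ii})$ and the exchangeability of the weak coordinates. □

**Lemma B.3.** *Let $\Psi(b)=\mathbb E\big[bS_{11}/|D_bSe|\big]$. With absolute constants,*
$$c\min\big(1,b\sqrt{N/d}\big)\le\Psi(b)\le Cb\sqrt{N/d}.$$

*Proof.* Put $\Xi_x=\sum_j\omega_j^xg_j^2$, with $g_j$ as above. Then $S_{11}=\Xi_1$ and $|Se-S_{11}e|^2=\Xi_2\chi^2$, where $\chi^2$ is an independent chi-square variable with $d-1$ degrees of freedom. With $J=\Xi_1/\sqrt{\Xi_2}$,
$$\Psi(b)=\mathbb E\frac{bJ}{\sqrt{b^2J^2+\chi^2}} .$$

Hölder's inequality gives $\Xi_1\le\Xi_2^{1/3}\Xi_{1/2}^{2/3}$. We have $\sum_j\omega_j^2\ge N/2$ and $\sum_j\omega_j^{1/2}\le2N$. Jensen's inequality then gives $\mathbb E\Xi_2^{-1/3}\le CN^{-1/3}$ and $\mathbb E\Xi_{1/2}^{4/3}\le CN^{4/3}$. By Cauchy–Schwarz, $\mathbb EJ\le C\sqrt N$. The upper bound follows from $\mathbb E\chi^{-1}\le(d-3)^{-1/2}$.

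For the lower bound, $\Xi_2\le\Xi_1$ gives $J^2\ge\Xi_1$. By Paley–Zygmund, $\Xi_1\ge N/2$ with probability at least $1/12$. Independently, $\chi^2\le2d$ with probability at least $1/2$. Restrict the expectation to these events. □

## C Proofs for the Flow

**Proof of Theorem 5.1.** The law of $S$ and the target are invariant under conjugation by $1\oplus O$, for orthogonal $O$. Hence the vector field (2) preserves the form $\operatorname{diag}(u_l,w_l,\dots,w_l)$. Let $\varepsilon=C\log^2d/d$ be the error in Lemma B.2. Take $d$ so large that $\varepsilon<1$ and $(1-\varepsilon)^{-L}\le\min(2,(1+K)/2)$.

*(a)* While both residuals are positive, the field is locally Lipschitz. The matrices $A_l$ and $V_l$ are positive multiples of $D_{a_l}$ and $D_{b_l}$, where
$$a_l=\frac{K-\theta_s}{1-\theta_w}\prod_{j>l}\frac{u_j}{w_j},\qquad b_l=\prod_{j<l}\frac{u_j}{w_j}.$$
Theorem 4.2(a) and Lemma B.2 give $0<\dot u_l\le1$ and $1-\varepsilon\le\dot w_l\le1$. Therefore $u_l\le\alpha+t\le w_l/(1-\varepsilon)$, and
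$$\theta_s\le\tfrac{1+K}2\,\theta_w.\tag{7}$$
So the weak residual vanishes first, and $1-\alpha\le T_w\le(1-\alpha)/(1-\varepsilon)$. The bounds on $\dot w_l$ give the formula for $\theta_w$.

*(b)* By (7), $a_L\ge K$. Also $b_L\le(1-\varepsilon)^{-L}$. By the Lipschitz bound in $\log b$, replacing $b_L$ with $b'=\min(b_L,1)$ changes the speed by $o(1)$. Theorem 4.2(b) then gives
$$\dot u_L\le\phi(a_L/b')+o(1)\le\phi(K)+o(1),$$
uniformly in $t<T_w$ and $\alpha$. Integrate, and use $u_l\le\alpha+t$ for $l<L$.

*(c)* Changing the signs of rows commutes with $\operatorname{Sign}$. So, while the weights are positive and $\theta_s<K$, each $\dot w_l$ has the sign of $1-\theta_w$ and vanishes when $\theta_w=1$. Thus $(1-\theta_w)^2$ is nonincreasing, and the $w_l$ are constant after $T_w$. They lie in $[1-\varepsilon,(1-\varepsilon)^{-1}]$, so their partial products lie in $[1/2,2]$.

Each buffer is now a positive multiple of $e(D_{b_l}Se)^\top$, which gives $\dot u_l=\Psi(b_l)$. This triangular system has a unique solution. Let a prime denote differentiation in $t'=(t-T_w)\sqrt{N/d}$. Since $N\le d$, Lemma B.3 gives
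$$c\min\Big(1,\prod_{j<l}u_j\Big)\le u_l'\le C\prod_{j<l}u_j .$$

By the left inequality and induction, $u_1,\dots,u_l\ge K$ at $t'=lK/c$, unless $T_s$ has already occurred. Hence $T_s$ occurs by $t'=LK/c$.

At $t'=0$ we have $u_l\le2$. By the right inequality and induction on $l$, all $u_l$ and $u_l'$ are bounded up to $T_s$ by constants depending on $K$ and $L$. Hence $0\le\theta_s'\le C$. By (7), $\theta_s$ still has to increase by at least $(K-1)/2$ after $T_w$. This gives the lower bound on $T_s-T_w$. □

**Proof of Lemma 3.1.** Here constants may depend on everything except $\eta$, $k$ and $\delta$. Write $\Theta=(W_l)_l$, $\Phi(\Theta,S)=(\operatorname{Sign}(A_lSV_l^\top))_l$ and $\bar\Phi=\mathbb E\Phi$. Choose a compact neighborhood $\mathcal K$ of the trajectory on which all $A_l$ and $V_l$ are invertible. By Lemma A.1, $\Phi$ is Lipschitz on $\mathcal K$, uniformly in $S$.

Extend the batches to negative indices, and put $S_k=\sum_{j\ge0}\beta^jX_{k-j}X_{k-j}^\top$. This sequence is stationary and ergodic. Each step of (1) has norm $O(\eta)$, so the iterates up to $T/\eta$ stay in a fixed bounded set. Hence $M_{l,k}$ differs from $A_{l,k}S_kV_{l,k}^\top$ by at most
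$$\xi_k=C\sum_{j\ge0}\beta^j(\eta j+\mathbf 1_{j>k})\|X_{k-j}\|_F^2,\qquad\mathbb E\xi_k\le C(\eta+\beta^k).$$

Suppose $\Theta_k\in\mathcal K$. Then the update direction differs from $\Phi(\Theta_k,S_k)$ by at most $\zeta_k=C\min(1,\xi_k/\sigma_{\min}(S_k))$. This follows from Lemma A.1 along a segment when the ratio is small, and from boundedness otherwise. For every $\delta>0$,
$$\mathbb E\zeta_k\le C\,\mathbb P(\sigma_{\min}(S)<\delta)+C(\eta+\beta^k)/\delta .$$
Since $S\succ0$ almost surely, $\eta\sum_{k\le T/\eta}\zeta_k\to0$ in $L^1$.

Next,
$$\max_{k\le T/\eta}\Big\|\eta\sum_{j<k}\big[\Phi(\Theta(j\eta),S_j)-\bar\Phi(\Theta(j\eta))\big]\Big\|\to0\quad\text{in }L^1 .$$
To see this, cut $[0,T]$ into intervals of length $\delta$ and freeze $\Theta$ on each. This costs $O(\delta)$, including the last incomplete interval. Apply the mean ergodic theorem on each interval, and then let $\delta\to0$.

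Up to and including the first exit from $\mathcal K$, the error $E_k=\|\Theta_k-\Theta(k\eta)\|$ therefore satisfies
$$E_k\le C\eta\sum_{j<k}E_j+o_{\mathbb P}(1),$$
uniformly in $k$. Grönwall's inequality gives $\max_kE_k\to0$ in probability up to that exit. So, with probability tending to one, no exit occurs before $T/\eta$. □
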